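\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Sharp Multiscale Stability and the Continuum Limit of\\ Discrete Wasserstein--Fisher--Rao Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Wasserstein--Fisher--Rao (WFR) flows interpolate snapshots of a population whose members change type, divide and die. Ying, Wang, Zhou and Zhang proved that these flows commute with state aggregation when the cost is constant on blocks, and that they converge, with no rate, as the cost approaches this case. We determine the worst-case aggregation error. For $n$ occupied coarse endpoint states and cost distortion $\eps$, it has order $\min\{1,n^2\eps\}$ while $n\eps$ is below a gap of the coarse cost, and order one from that threshold on. The bound is uniform in the fine space and the masses, needs no uniqueness, and covers the Markovian reconstruction. For Euclidean costs we prove a second sharp bound, which involves neither $n$ nor the gap and is of first order in the cluster radius for bounded densities. It identifies the continuum limit of the discrete flows. This limit differs from the WFR geodesic whenever mass moves, but the geodesic is recovered from the same discrete data at the same rate.
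\end{abstract}

\section{Introduction}
Single-cell experiments record a developing population at a few times, and the cells are usually grouped into types before any dynamics is inferred. The grouping is a choice of the analyst. Inferred abundances, transitions and growth rates are meaningful only if they depend on this choice in a controlled way.

The WFR, or Hellinger--Kantorovich, distance \cite{CPSV,LMS16,LMS18} selects an interpolation between measures $\rho,\eta$ of different masses by charging for both transport and growth. Ying, Wang, Zhou and Zhang \cite{YWZZ} built such an interpolation $\mu_t$ on a finite set $\cX$ with a cost matrix $C$, together with transition and growth rates that generate it. A map $P$ from $\cX$ to a coarse space with cost $\bar C$ then gives two coarse descriptions. One is the aggregated flow $P_\#\mu_t$. The other is the flow $\bar\mu_t$ computed from the aggregated data.

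Their consistency theorem \cite[Theorem 4.1]{YWZZ} says that the two agree if $C_{ij}=\bar C_{P(i)P(j)}$. This hypothesis forces the states in a block to be at distance zero. Without it, they bound the errors in the action and in the total mass. For the flow itself they prove convergence by compactness as the distortion tends to zero, with the fine space and the masses fixed, and only along subsequences unless the coarse flow is unique \cite[Propositions 4.2 and 4.3]{YWZZ}. They leave the relation with WFR flows in continuous space as an open question.

The closest quantitative results concern static plans. On finite spaces, Hundrieser et al.\ \cite{HHKSM} prove Lipschitz dependence of balanced and Kantorovich--Rubinstein plans on the masses, at fixed cost. For balanced quadratic transport discretized at scale $h$, Li and Nochetto \cite{LN} obtain the rate $h^{1/2}$ in $W_2$ when the optimal map is Lipschitz. Ford \cite{Ford}, building on \cite{CDM}, needs no regularity of the map: if one marginal gives mass $O(h^{d-1+\alpha})$ to balls of every radius $h$, his theorem yields the rate $h^{\alpha/(2+2\alpha)}$. Ponnoprat, Isobe and Imaizumi \cite{PII} treat unbalanced transport under two-sided Hessian bounds on the potential. Mesh discretizations of the dynamic WFR problem, which are a different scheme, are analyzed in \cite{LZ}.

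This paper makes three contributions. First, for arbitrary costs in the range considered in \cite{YWZZ}, we extend the consistency theorem to a linear error bound for the flow, its time derivative and its Markovian reconstruction (Theorem~\ref{thm:main}). Its dependence on the number of coarse states and its threshold of validity are optimal (Theorem~\ref{thm:sharp}). Second, for Euclidean costs and arbitrary measures, we bound the error by the concentration of the data at the single scale $h$ of the clusters (Theorem~\ref{thm:euclid}), and this is optimal too (Proposition~\ref{prop:sharp2}). When both measures satisfy the growth condition above, the rate is $h^\alpha$. For normalized plans this means $h^{\alpha/2}$ in $W_2$. The gain over the exponent in \cite{Ford} comes from using both marginals and the uniform bound on the displacements. Third, we answer the question about the continuum limit (Corollary~\ref{cor:limit}).

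Section~\ref{sec:flow} derives a formula for the flow in terms of the optimal plan. Section~\ref{sec:finite} treats general costs, Section~\ref{sec:euclid} treats Euclidean costs, and Section~\ref{sec:conclusion} concludes. The lower bounds and one lemma are proved in the appendix.

\section{Discrete WFR flows}\label{sec:flow}
We recall the static problem and then put the flow in a form suited to estimates. The state space $\cX$ is a finite set or a compact subset of $\R^d$. The cost $C\ge0$ is continuous, and $\delta>0$ is the growth penalty. As in \cite{YWZZ}, all costs are below $\pi^2\delta^2$. We fix $\theta_*\in(0,\pi/2)$ and assume that
\[
\theta:=\frac{\sqrt C}{2\delta}\le\theta_*,\qquad\text{and we set}\qquad
f(\theta)=-2\log\cos\theta,\quad c=f(\theta),\quad c_*=f(\theta_*).
\]
The measures $\rho,\eta$ have masses $R,S>0$, and $\|\cdot\|_1$ is the total variation norm. The letter $K$ denotes positive constants that depend only on $\theta_*$, and also on $d$ in the results of Section~\ref{sec:euclid}.

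\subsection{Static WFR}
For a nonnegative measure $\gamma$ on $\cX^2$ with marginals $r,s$, and for continuous functions $u,v$, let
\[
\Phi(\gamma)=\int c\dd\gamma+\KL(r|\rho)+\KL(s|\eta),\qquad
D(u,v)=\int(1-e^{-u})\dd\rho+\int(1-e^{-v})\dd\eta ,
\]
where $\KL(r|\rho)=\int\log(\mathrm dr/\mathrm d\rho)\dd r-|r|+|\rho|$. Call $(u,v)$ \emph{feasible} if $u(x)+v(y)\le c(x,y)$ everywhere, and call a pair $(x,y)$ \emph{tight} if equality holds there. We use the duality theorem for entropy transport \cite{LMS18}: $\min\Phi$ equals the maximum of $D$ over feasible pairs, and both are attained. The common value is $\mathrm{WFR}_\delta^2(\rho,\eta)/(4\delta^2)$. Minimizers are \emph{optimal plans} and maximizers are \emph{potentials}. Expanding the entropies gives
\begin{equation}\label{eq:gap}
\Phi(\gamma)-D(u,v)=\int\bigl(c(x,y)-u(x)-v(y)\bigr)\dd\gamma+\KL(r|e^{-u}\rho)+\KL(s|e^{-v}\eta).
\end{equation}
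Hence $\gamma$ and a feasible pair $(u,v)$ are both optimal if and only if
\begin{equation}\label{eq:kkt}
r=e^{-u}\rho,\qquad s=e^{-v}\eta,\qquad\text{every pair in $\supp\gamma$ is tight}.
\end{equation}
In that case $|\gamma|\le\int e^{(u(x)+v(y))/2}\dd\gamma\le\sqrt{RS}$ by Cauchy--Schwarz.

The flows of \cite{YWZZ} are built from optimal semi-couplings. These are nonnegative matrices $a,b$ with $a\one=\rho$ and $b^T\one=\eta$ that maximize $\sum\cos\theta_{ij}\sqrt{a_{ij}b_{ij}}$. They correspond one to one to optimal plans. Indeed, for potentials $(u,v)$,
\[
2\cos\theta_{ij}\sqrt{a_{ij}b_{ij}}\le2e^{-(u_i+v_j)/2}\sqrt{a_{ij}b_{ij}}\le e^{-u_i}a_{ij}+e^{-v_j}b_{ij}.
\]
The sum of the right sides does not depend on $(a,b)$. Equality holds for all $i,j$ exactly when $a_{ij}=e^{u_i}\gamma_{ij}$ and $b_{ij}=e^{v_j}\gamma_{ij}$ for some $\gamma$ satisfying \eqref{eq:kkt}.

\subsection{From plans to flows}
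Let $\gamma$ be optimal. The travelling Dirac of $(x,y)\in\supp\gamma$, per unit of $\gamma$, has mass and progress
\[
m_t=|z_t|^2,\qquad k_t=\frac{\arg z_t}{\theta},\qquad\text{where}\quad z_t=(1-t)e^{u(x)/2}+te^{v(y)/2}e^{\mathrm i\theta},
\]
with $k_t$ extended continuously to $\theta=0$. The \emph{WFR flow} of $\gamma$ is
\begin{equation}\label{eq:flow}
\mu_t=\int m_t\bigl[(1-k_t)\delta_x+k_t\delta_y\bigr]\dd\gamma(x,y).
\end{equation}
On a finite space these are exactly the optimal flows of \cite{YWZZ}. For $\lambda\in\R$ and $c=f(\theta)\in[0,c_*]$, define
\[
\Psi(\lambda,c)=\int_0^1\Bigl(\frac{\cos\sigma\theta}{\cos\theta}-1\Bigr)\frac{\sinh\lambda}{\cosh\lambda+\cos\sigma\theta}\dd\sigma,
\qquad \chi(c)=\frac{\tan\theta}{\theta}.
\]

\begin{proposition}[Representation of the flow]\label{prop:rep}
For $0<t<1$, put $\tau=\log\frac t{1-t}$ and $\xi=\frac12(v(y)-u(x))$. Then
\begin{equation}\label{eq:rep}
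\mu_t=(1-t)^2\rho+t^2\eta+t(1-t)\Bigl[r+s+\int\Psi(\tau+\xi,c)(\delta_x-\delta_y)\dd\gamma\Bigr],
\end{equation}
and $m_t\dot k_t=\chi(c)$. Moreover,
\begin{equation}\label{eq:der}
\partial_t\mu_t=-2(1-t)\rho+2t\eta+\int\bigl[F_t^+(\xi,c)\delta_x+F_t^-(\xi,c)\delta_y\bigr]\dd\gamma,
\end{equation}
where the functions $F_t^\pm$ do not depend on the data. The functions $\Psi$, $\chi$ and $F_t^\pm$ are bounded by $K$ and $K$-Lipschitz on $\R\times[0,c_*]$, uniformly in $t$.
\end{proposition}

\begin{proof}
Let $p=(1-t)e^{u(x)/2}$, $q=te^{v(y)/2}$ and $N_\sigma=p^2+q^2+2pq\cos\sigma\theta$. Then $\lambda:=\log(q/p)=\tau+\xi$, and tightness gives $pq\cos\theta=t(1-t)$. Differentiating $\arg(p+qe^{\mathrm i\sigma\theta})$ in $\sigma$, we find
\begin{equation}\label{eq:k}
2k_t-1=\int_0^1\frac{q^2-p^2}{N_\sigma}\dd\sigma=\int_0^1\frac{\sinh\lambda}{\cosh\lambda+\cos\sigma\theta}\dd\sigma .
\end{equation}
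Multiply under the integral by $m_t=N_\sigma-2pq(\cos\sigma\theta-\cos\theta)$. This gives $m_t(2k_t-1)=q^2-p^2-2t(1-t)\Psi$. Since $m_t=p^2+q^2+2t(1-t)$,
\[
m_t(1-k_t)=p^2+t(1-t)(1+\Psi),\qquad m_tk_t=q^2+t(1-t)(1-\Psi).
\]
Integrating and using \eqref{eq:kkt} proves \eqref{eq:rep}. Next, $\theta m_t\dot k_t=\operatorname{Im}(\bar z_t\dot z_t)=e^{c/2}\sin\theta=\tan\theta$. As $\dot\tau=1/(t(1-t))$, formula \eqref{eq:der} holds with
\[
F_t^\pm(\xi,c)=(1-2t)\bigl(1\pm\Psi(\tau+\xi,c)\bigr)\pm\partial_\lambda\Psi(\tau+\xi,c).
\]
Finally, $\mathrm dc/\mathrm d(\theta^2)=\chi\ge1$, so $\theta^2$, $\chi$ and $\cos\sigma\theta$ are smooth functions of $c\in[0,c_*]$. The function $\sinh\lambda/(\cosh\lambda+\zeta)$ and its derivatives up to order two are bounded for $(\lambda,\zeta)\in\R\times[0,1]$. The last assertion follows.
\end{proof}

We also note that $|\Psi|\le\chi-1$, that $\Psi(\lambda,c)\to\chi(c)-1$ as $\lambda\to+\infty$, and that $\chi$ is strictly increasing.

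\subsection{Markovian reconstruction}
On a finite space, the transition rates of \cite{YWZZ} are given by $\mu_t(i)q_t(i,j)=\gamma_{ij}m_t\dot k_t$ for $i\ne j$. By Proposition~\ref{prop:rep}, this flux does not depend on time. With the forward equation for the growth rate $g_t$, we get
\begin{equation}\label{eq:markov}
J:=\chi(c)\gamma,\qquad \mu_t(i)q_t(i,j)=J_{ij}\quad(i\neq j),\qquad g_t\mu_t=\partial_t\mu_t+J\one-J^T\one .
\end{equation}
Estimates for $\partial_t\mu_t$ and $J$ therefore control both the transition and the growth terms.

\section{Multiscale stability}\label{sec:finite}
Let $P:\cX\to\bar\cX$ map to a finite coarse space with cost $\bar C$. Put $\bar\rho=P_\#\rho$ and $\bar\eta=P_\#\eta$, and mark all objects of the coarse problem with a bar. On measures on $\cX^2$, the map $P_\#$ acts in both variables. For optimal plans $\gamma,\bar\gamma$, define
\[
\cE_0=\frac{\sup_t\|P_\#\mu_t-\bar\mu_t\|_1}{\sqrt{RS}},\qquad
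\cE_1=\frac{\sup_t\|\partial_t(P_\#\mu_t-\bar\mu_t)\|_1}{\sqrt{RS}} .
\]
The two flows have the same endpoints, and $|\bar\mu_t|\ge(1-t)^2R+t^2S\ge\min\{t,1-t\}\sqrt{RS}$. Thus
\[
\|P_\#\mu_t-\bar\mu_t\|_1\le\min\{t,1-t\}\sqrt{RS}\,\cE_1\le|\bar\mu_t|\,\cE_1 .
\]
So $\cE_1$ bounds $\cE_0$, the relative mass error, and the total variation distance of the normalized flows. By \eqref{eq:der}, we always have $\cE_1\le K$. We prove upper bounds for $\cE_1$ and lower bounds for $\cE_0$.

In the rest of this section $\cX$ is finite. Set
\[
n=\#\supp\bar\rho+\#\supp\bar\eta\le2\,\#\bar\cX,\qquad
\eps=\max_{i,j}|c_{ij}-\bar c_{P(i)P(j)}| .
\]
This is equivalent to the distortion $\eps_C=\max|C_{ij}-\bar C_{P(i)P(j)}|$ used in \cite{YWZZ}, since $\eps_C\le4\delta^2\eps\le\chi(c_*)\eps_C$. The \emph{cycle gap} $\beta\in(0,\infty]$ of the coarse cost is the least nonzero value of
\begin{equation}\label{eq:cycle}
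\Bigl|\sum_{l=1}^k\bigl(\bar c_{A_lB_l}-\bar c_{A_{l+1}B_l}\bigr)\Bigr|,\qquad A_{k+1}=A_1,
\end{equation}
over all $k$, all distinct $A_1,\dots,A_k\in\bar\cX$ and all distinct $B_1,\dots,B_k\in\bar\cX$. It does not depend on the masses or on the fine space.

\subsection{Potentials and marginals}
The potentials and the marginals of the plan are stable with no condition on $\eps$.

\begin{proposition}[Stability of potentials and marginals]\label{prop:pot}
We have $|u-\bar u\circ P|\le3n\eps$ on $\supp\rho$ and $|v-\bar v\circ P|\le3n\eps$ on $\supp\eta$. Moreover,
\begin{equation}\label{eq:marg}
\|P_\#r-\bar r\|_1+\|P_\#s-\bar s\|_1\le\min\{6n\eps,\,2\sqrt\eps\}\sqrt{RS}.
\end{equation}
\end{proposition}

\begin{proof}
Regard the sources $i\in\supp\rho$ and the targets $j\in\supp\eta$ as disjoint sets of nodes. Define
\[
w_i=u_i-\bar u_{P(i)},\qquad w_j=\bar v_{P(j)}-v_j .
\]
As in \cite{YWZZ}, lift a coarse optimal plan by $\tilde\gamma_{ij}=\bar\gamma_{AB}\rho_i\eta_j/(\bar\rho_A\bar\eta_B)$, where $A=P(i)$ and $B=P(j)$. Its marginals $\tilde r,\tilde s$ aggregate to $\bar r,\bar s$, and they satisfy $r_i=e^{-w_i}\tilde r_i$ and $s_j=e^{w_j}\tilde s_j$. Since $w_i-w_j=(u_i+v_j)-(\bar u_A+\bar v_B)$, feasibility and tightness give
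\begin{equation}\label{eq:edges}
\gamma_{ij}>0\ \Longrightarrow\ w_i\ge w_j-\eps,\qquad\quad
\tilde\gamma_{ij}>0\ \Longrightarrow\ w_j\ge w_i-\eps .
\end{equation}

Let $i,i'$ be sources in one block, and choose $j$ with $\gamma_{ij}>0$. Then $u_{i'}\le c_{i'j}-v_j\le u_i+2\eps$. The same holds for targets. So the values of $w$ lie in $n$ intervals of length $2\eps$, and the levels $\lambda$ for which $[\lambda-\eps,\lambda]$ contains a value of $w$ form a set of measure at most $3n\eps$.

Suppose that $\max w>3n\eps$. Choose $\lambda\in(0,\max w)$ outside this set, and let $U=\{w>\lambda\}$. Every node outside $U$ has $w<\lambda-\eps$. By \eqref{eq:edges}, the targets in $U$ receive $\gamma$-mass only from $U$, and the sources in $U$ send $\tilde\gamma$-mass only to $U$. Therefore
\[
s(U)\le r(U)\le e^{-\lambda}\tilde r(U)\le e^{-\lambda}\tilde s(U)\le e^{-2\lambda}s(U).
\]
This forces $r(U)=s(U)=0$, which is impossible because $U$ is not empty. Hence $w\le3n\eps$. Exchanging sources and targets gives $-w\le3n\eps$.

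The logarithmic mean is at most the arithmetic mean, so
\begin{equation}\label{eq:logmean}
|r_i-\tilde r_i|\le\tfrac12|w_i|(r_i+\tilde r_i),\qquad |s_j-\tilde s_j|\le\tfrac12|w_j|(s_j+\tilde s_j).
\end{equation}
Summing gives the bound $6n\eps\sqrt{RS}$. For the other bound we use a standard monotonicity argument; compare \cite{EN}. By \eqref{eq:edges},
\[
\sum_iw_i(\tilde r_i-r_i)+\sum_jw_j(s_j-\tilde s_j)=\sum_{i,j}(w_i-w_j)(\tilde\gamma_{ij}-\gamma_{ij})\le2\eps\sqrt{RS}.
\]
Every term on the left is nonnegative. By \eqref{eq:logmean} and Cauchy--Schwarz, their sum is at least $(\|r-\tilde r\|_1+\|s-\tilde s\|_1)^2/(2\sqrt{RS})$. This proves \eqref{eq:marg}.
\end{proof}

\subsection{Flows and rates}
The last term in \eqref{eq:rep} depends on the whole plan. We control it with two classical ideas from network optimization: flow decomposition, and Bertsekas's observation that approximate optimality below the granularity of the costs is exact optimality (see \cite{AMO}).

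\begin{theorem}[Linear stability under state aggregation]\label{thm:main}
Assume $n\eps<\beta$. For every fine optimal plan $\gamma$ there is a coarse optimal plan $\bar\gamma$ such that
\begin{equation}\label{eq:plan}
\|P_\#\gamma-\bar\gamma\|_1\le3n^2\eps\sqrt{RS}.
\end{equation}
The corresponding flows and Markovian reconstructions satisfy
\begin{equation}\label{eq:main}
\cE_1\le Kn^2\eps,\qquad
\|P_\#J-\bar J\|_1+\sup_t\|P_\#(g_t\mu_t)-\bar g_t\bar\mu_t\|_1\le Kn^2\eps\sqrt{RS}.
\end{equation}
Without the assumption $n\eps<\beta$, \eqref{eq:main} holds with $n^2+n/\beta$ in place of $n^2$.
\end{theorem}

\begin{proof}
Take any coarse optimal plan $\gamma^0$ and let $X=P_\#\gamma-\gamma^0$. View $X$ as a flow on the bipartite graph whose $n$ vertices are the coarse sources and targets. It runs from $A$ to $B$ if $X_{AB}>0$, and from $B$ to $A$ if $X_{AB}<0$. By the flow decomposition theorem \cite{AMO}, $X$ is a nonnegative combination of simple directed cycles and of simple directed paths from vertices with net outflow to vertices with net inflow. Each of these is a matrix with at most $n$ nonzero entries, which equal $\pm1$ and agree in sign with $X$. The total weight of the paths is half the left side of \eqref{eq:marg}.

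Let $Z$ be one of the cycles, with entries $+1$ at $(A_l,B_l)$ and $-1$ at $(A_{l+1},B_l)$, for $1\le l\le k\le n/2$. Its row and column sums vanish, and its negative entries lie in $\supp\gamma^0$. Hence
\begin{equation}\label{eq:reduced}
\langle\bar c,Z\rangle=\sum_l\bigl(\bar c_{A_lB_l}-\bar u_{A_l}-\bar v_{B_l}\bigr)\ge0 .
\end{equation}
Its positive entries lie in $\supp P_\#\gamma$, so we can choose $(i_l,j_l)\in\supp\gamma$ above $(A_l,B_l)$. Then
\[
\sum_lc_{i_lj_l}=\sum_l(u_{i_{l+1}}+v_{j_l})\le\sum_lc_{i_{l+1}j_l},
\]
which gives $\langle\bar c,Z\rangle\le2k\eps<\beta$. By the definition of $\beta$, we conclude that $\langle\bar c,Z\rangle=0$.

Let $\bar\gamma$ be $\gamma^0$ plus the cycle part of $X$. Each entry of $\bar\gamma$ lies between those of $\gamma^0$ and $P_\#\gamma$, so $\bar\gamma\ge0$. It has the same marginals and cost as $\gamma^0$, so it is optimal. The difference $P_\#\gamma-\bar\gamma$ is the path part of $X$, and \eqref{eq:plan} follows from \eqref{eq:marg}.

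By Proposition~\ref{prop:pot}, $|\xi_{ij}-\bar\xi_{P(i)P(j)}|\le3n\eps$ on $\supp\gamma$. For $F\in\{F_t^+,F_t^-,\chi\}$ we obtain
\[
\bigl\|P_\#\bigl(F(\xi,c)\gamma\bigr)-F(\bar\xi,\bar c)\bar\gamma\bigr\|_1\le K(3n+1)\eps|\gamma|+K\|P_\#\gamma-\bar\gamma\|_1\le Kn^2\eps\sqrt{RS}.
\]
With \eqref{eq:der} and \eqref{eq:markov}, this proves \eqref{eq:main}. For any two optimal plans, the left side of the last display is at most $K\sqrt{RS}$. This covers the case $n\eps/\beta\ge1$.
\end{proof}

For $\eps=0$ we recover the exact commutation of flows in \cite{YWZZ}. If the coarse flow is unique, the theorem bounds the distance from every aggregated fine flow to it.

\begin{remark}[A computable condition]
Let $\beta'$ be the least positive value of $\bar c_{AB}-\bar u_A-\bar v_B$ on $\supp\bar\rho\times\supp\bar\eta$. The sum in \eqref{eq:reduced} is either zero or at least $\beta'$. So the hypothesis $n\eps<\beta$ may be replaced by $n\eps<\beta'$, which can be checked after solving only the coarse problem.
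\end{remark}

Neither the factor $n^2$ nor the threshold can be improved. Let $W(n,\beta,\eps)$ be the supremum of $\inf_{\bar\gamma}\cE_0$ over all fine optimal plans of all problems with at most $n$ occupied coarse endpoints, cycle gap at least $\beta$ and distortion at most $\eps$.

\begin{theorem}[Worst-case aggregation error]\label{thm:sharp}
There are $n_0,\beta_0>0$, depending only on $\theta_*$, such that for all even $n\ge n_0$, all $0<\beta\le\beta_0$ and all $\eps>0$,
\[
W(n,\beta,\eps)\asymp
\begin{cases}
\min\{1,n^2\eps\},&n\eps<\beta,\\
1,&n\eps\ge\beta .
\end{cases}
\]
The implied constants depend only on $\theta_*$. The lower bounds hold even if $C$ and $\bar C$ are required to be squared Euclidean distance matrices and the coarse optimal plan is required to be unique.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and $\cE_1\le K$. The examples are constructed in Appendix~\ref{app:sharp}.
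\end{proof}

\begin{remark}[Source of the instability]
The jump at $n\eps=\beta$ comes entirely from the term with $\Psi$ in \eqref{eq:rep}. Dropping this term leaves a curve with the same endpoints and total mass. That curve does not depend on the choice of optimal plan, and it obeys the gap-free bound \eqref{eq:marg}. In particular, any two optimal flows satisfy $\cE_0\le\frac12\sqrt\eps+\chi(c_*)-1$.
\end{remark}

\section{Euclidean costs and the continuum limit}\label{sec:euclid}
When a Euclidean domain is discretized more and more finely, $n$ grows and Theorem~\ref{thm:main} gives no information. In fixed dimension, the geometry provides a different bound.

Choose the unit of length so that $2\delta=1$. Let $\Omega\subset\R^d$ be compact and convex with $\diam\Omega\le\theta_*$. Let $\cX\subset\Omega$ be compact, possibly finite, and let $\bar\cX\subset\Omega$ be finite. Both carry the cost $|x-y|^2$. Let $P:\cX\to\bar\cX$ be a Borel map with
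\[
|P(x)-x|\le h\le1 .
\]
For example, $P$ may send each cell to the centroid of its type. With $B_h(x)$ the closed ball, define
\[
\kappa(h)=h^{1-d}\sup_x\Bigl(\frac{\rho(B_h(x))}R+\frac{\eta(B_h(x))}S\Bigr).
\]
Covering $\Omega$ by balls shows that $\kappa(h)\ge h/K$. Conversely, $\kappa(h)=O(h)$ for bounded densities, and also for point clouds that put a fraction $O(h^d)$ of their mass in each ball of radius $h$.

In Euclidean space an optimal plan also defines the curve
\begin{equation}\label{eq:geo}
\nu_t=\int m_t\,\delta_{x+k_t(y-x)}\dd\gamma(x,y),
\end{equation}
which is a geodesic of the continuous WFR metric \cite{LMS16,LMS18}. We write $\|\cdot\|_{\BL}$ for the norm dual to the $1$-Lipschitz functions bounded by $1$.

\begin{theorem}[Stability independent of the number of states]\label{thm:euclid}
For all nonzero finite measures $\rho,\eta$ on $\cX$ and all optimal plans $\gamma$ and $\bar\gamma$,
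\[
\cE_1+\frac{\|\gamma-\bar\gamma\|_{\BL}}{\sqrt{RS}}+\sup_t\frac{\|\nu_t-\bar\nu_t\|_{\BL}}{R+S}\le K\kappa(h).
\]
\end{theorem}

The proof uses the following known estimate; see \cite{CDM} and \cite[(2.6)]{Ford}. A short proof is included in Appendix~\ref{app:convex}.

\begin{lemma}[Oscillation of subgradients]\label{lem:convex}
If $\varphi:\R^d\to\R$ is convex and $H>0$, then
$\diam\partial\varphi(B_H(x))\le KH^{1-d}\,\Delta\varphi(B_{3H}(x))$.
\end{lemma}

Step 2 below adapts \cite[Theorem 2.2 and Lemma 2.4]{Ford} to the WFR cost. Step 3 starts from the gap identity \eqref{eq:gap}, as in \cite{PII}. Using only the Lipschitz continuity of the potentials there would bound the gap by $Kh$. We instead bound the gap in terms of itself and obtain $Kh\kappa(h)$.

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Write $\kappa=\kappa(h)$ and assume $0\in\Omega$. In Steps 1--4 we take $R=S=1$.

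\emph{Step 1: extension of the potentials.}
Continue $f$ beyond $\theta_*$ as a $C^2$ function with constant second derivative $L=2/\cos^2\theta_*$, and put $\ell(z)=f(|z|)$. Then $2I\le\nabla^2\ell\le LI$ on $\R^d$, and $c(x,y)=\ell(x-y)$ on $\Omega^2$. Taking successive $c$-transforms does not change the potentials on the supports of the measures. We may therefore assume that, on all of $\R^d$,
\[
u(x)=\min_{y\in\Omega}\{\ell(x-y)-v(y)\},\qquad v(y)=\min_{x\in\Omega}\{\ell(x-y)-u(x)\},
\]
and likewise for $\bar u,\bar v$. Both pairs are now feasible for both problems.

The oscillations of $u$ and $v$ on $\Omega$ are at most $c_*$. Since $\int e^{-u}\dd\rho=\int e^{-v}\dd\eta=|\gamma|$, both functions are within $c_*$ of $-\log|\gamma|$ on $\Omega$. Their sum lies in $[0,c_*]$ at a tight pair, so both are bounded by $3c_*$ on $\Omega$. The same holds for $\bar u,\bar v$. Hence all four functions are bounded by $K$ and $K$-Lipschitz on $B_{10}(0)$.

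The functions $\varphi=\frac L2|\cdot|^2-u$ and $\bar\varphi=\frac L2|\cdot|^2-\bar u$ are convex. We call the elements of $Lx-\partial\varphi(x)$ supergradients of $u$ at $x$, and similarly for $\bar u$. If $(x,y)\in\Omega^2$ is tight for $(u,v)$, then $\ell(\cdot-y)-v(y)$ touches $u$ from above at $x$, so $\nabla\ell(x-y)$ is a supergradient there. The same is true for $(\bar u,\bar v)$.

\emph{Step 2: a pointwise estimate.}
Let $H\in[h,1]$, to be chosen later; the constants $K$ will not depend on $H$ until it is fixed. Let $\mathfrak m$ be the restriction of $\Delta\varphi+\Delta\bar\varphi+\mathrm dx$ to $B_5(0)$. Testing against a cutoff function shows that $|\mathfrak m|\le K$. For $x\in\Omega$ put
\[
\omega(x)=H^{1-d}\,\mathfrak m(B_{3H}(x))\ge H/K .
\]
A ball of radius $3H$ is covered by $K(H/h)^d$ balls of radius $h$. By Fubini's theorem,
\begin{equation}\label{eq:omega}
\int\omega\dd\rho\le H^{1-d}|\mathfrak m|\sup_z\rho(B_{3H}(z))\le K\frac Hh\kappa .
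\end{equation}
By Lemma~\ref{lem:convex}, any two supergradients of $u$ on $B_H(x)$ differ by at most $K\omega(x)$. So do any two supergradients of $\bar u$.

Let $G(x,y)=c(x,y)-\bar u(x)-\bar v(y)\ge0$. Fix $(x,y)\in\supp\gamma$, put $p=\nabla\ell(x-y)$, and let $\bar p$ be a supergradient of $\bar u$ at $x$. For every unit vector $e$,
\begin{align*}
\bar u(x+He)&\le\ell(x+He-y)-\bar v(y)\le\bar u(x)+G(x,y)+Hp\cdot e+\tfrac L2H^2,\\
\bar u(x+He)&\ge\bar u(x)+H\bar p\cdot e-KH\omega(x).
\end{align*}
The second line is the supergradient inequality at $x+He$ combined with the oscillation bound. It follows that $|p-\bar p|\le G(x,y)/H+K\omega(x)$. Set $Q(x,y)=G(x,y)/H+K\omega(x)$ with a larger $K$. Then
\begin{equation}\label{eq:Q}
\text{all supergradients of $u$ and of $\bar u$ on $B_H(x)$ lie within $Q(x,y)$ of $\nabla\ell(x-y)$.}
\end{equation}
In particular, $w=u-\bar u$ is $2Q(x,y)$-Lipschitz on $B_H(x)$.

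\emph{Step 3: the duality gap.}
Let
\[
E=\int G\dd\gamma+\int(u-\bar u)^2\dd r+\int(v-\bar v)^2\dd s .
\]
Apply \eqref{eq:gap} to $\gamma$ and $(\bar u,\bar v)$. We have $\KL(r|e^{-\bar u}\rho)=\int(e^w-1-w)\dd r$ with $w$ bounded, and similarly for $s$. Hence $E\le K(D(u,v)-D(\bar u,\bar v))$. Coarse optimality gives $\bar D(u,v)-\bar D(\bar u,\bar v)\le0$. Subtracting,
\[
\frac EK\le\int(\phi-\phi\circ P)\dd\rho+\int(\psi-\psi\circ P)\dd\eta,\qquad
\phi=e^{-\bar u}-e^{-u},\quad\psi=e^{-\bar v}-e^{-v}.
\]
Since $\phi=e^{-u}(e^w-1)$, Step 2 gives
\[
|\phi(x)-\phi(P(x))|\le Kh\bigl(|w(x)|+Q(x,y)\bigr)\qquad\text{for }(x,y)\in\supp\gamma .
\]
Integrate this against $e^{u(x)}\gamma\le K\gamma$, whose first marginal is $\rho$, and use \eqref{eq:omega}. The term with $\psi$ is symmetric. We obtain
\[
E\le K_1h\Bigl(\sqrt E+\frac EH+\frac Hh\kappa\Bigr),
\]
where $K_1\ge1$ does not depend on $H$. Choose $H=4K_1h$. If this exceeds $1$, then $\kappa\ge1/K$ and the theorem is trivial, because its left side is at most $K$. Otherwise, $K_1h\sqrt E\le E/4+K_1^2h^2$ gives $E\le K(h^2+h\kappa)\le Kh\kappa$. Together with \eqref{eq:omega} and $h\le K\kappa$, this yields
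\begin{equation}\label{eq:small}
\int\bigl(h+|w(x)|+Q(x,y)\bigr)\dd\gamma\le K\kappa .
\end{equation}

\emph{Step 4: comparison of the plans.}
For $\rho$-almost every $x$ we have $\bar r(P(x))>0$, so we can define
\[
\Theta(\mathrm dx,\mathrm dy,\mathrm d\bar y)=e^{u(x)}\gamma(\mathrm dx,\mathrm dy)\,\frac{\bar\gamma(P(x),\mathrm d\bar y)}{\bar r(P(x))}.
\]
Under $\Theta$, the pair $(x,y)$ has law $e^u\gamma$ and the pair $(P(x),\bar y)$ has law $e^{\bar u}\bar\gamma$. Almost everywhere, $\nabla\ell(P(x)-\bar y)$ is a supergradient of $\bar u$ at $P(x)\in B_H(x)$. By \eqref{eq:Q}, the strong convexity of $\ell$ and the Lipschitz bound on $\bar u$,
\[
|y-\bar y|\le h+Q(x,y),\qquad |u(x)-\bar u(P(x))|\le|w(x)|+Kh .
\]
Let $F$ be bounded by $K$ and $K$-Lipschitz on $\Omega^2\times[-3c_*,3c_*]$. Then
\begin{equation}\label{eq:key}
\begin{aligned}
&\Bigl\|\int F(x,y,u(x))\,\delta_{P(x)}\dd\gamma-\int F(x,y,\bar u(x))\,\delta_x\dd\bar\gamma\Bigr\|_1\\
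&\qquad\le\int\Bigl|e^{-u(x)}F(x,y,u(x))-e^{-\bar u(P(x))}F\bigl(P(x),\bar y,\bar u(P(x))\bigr)\Bigr|\dd\Theta\le K\kappa
\end{aligned}
\end{equation}
by \eqref{eq:small}. The same estimate holds with the roles of $(x,u)$ and $(y,v)$ exchanged.

\emph{Step 5: conclusion.}
For general masses, let primes denote the solution for $\rho/R$ and $\eta/S$. By \eqref{eq:kkt},
\[
\gamma=\sqrt{RS}\,\gamma',\qquad u=u'+\tfrac12\log(R/S),\qquad v=v'-\tfrac12\log(R/S),
\]
and likewise for the coarse problem. This shifts $\xi$ and $\bar\xi$ by the same constant, which does not affect the bounds in Proposition~\ref{prop:rep}.

On tight pairs, $\xi=c/2-u(x)=v(y)-c/2$. Thus \eqref{eq:key} applies to $F_t^+$, its mirror image applies to $F_t^-$, and \eqref{eq:der} gives $\cE_1\le K\kappa$. Taking $F=F(x,y)$ in \eqref{eq:key} and comparing total masses gives the bound on $\gamma-\bar\gamma$. Finally,
\[
m_t\gamma=\bigl[(1-t)^2Re^{u'}+t^2Se^{c-u'}+2t(1-t)\sqrt{RS}\bigr]\gamma',
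\]
and $k_t$ is a $K$-Lipschitz function of $(\xi,c)$ by \eqref{eq:k}. So the integral of a bounded Lipschitz function against $\nu_t/(R+S)$ has the form $\int F(x,y,u'(x))\dd\gamma'$ with $F$ as above. The same $F$ serves for $\bar\nu_t$, and the last bound follows.
\end{proof}

The quantity $\kappa(h)$ is the correct one throughout its nontrivial range.

\begin{proposition}[Optimality of the concentration bound]\label{prop:sharp2}
Let $d\ge2$, and let $\Omega$ be a ball of diameter $\theta_*$. For all small $h$ and every $\kappa_0\in[h,1]$, there are finite sets $\cX,\bar\cX\subset\Omega$ and measures $\rho,\eta$ on $\cX$ with the following properties. The nearest-point map $P:\cX\to\bar\cX$ moves points by at most $h$, both optimal plans are unique, and
\[
\kappa(h)\le K\kappa_0,\qquad \cE_0\ge\kappa_0/K .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp2}.
\end{proof}

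We can now identify the limit of the discrete flows.

\begin{corollary}[Continuum limit]\label{cor:limit}
Let $\cX=\Omega$ and $0<\alpha\le1$. Suppose that $\sup_x(\rho+\eta)(B_h(x))=O(h^{d-1+\alpha})$ as $h\to0$; for bounded densities, $\alpha=1$. Then the optimal plan $\gamma$ is unique. For any maps $P_h$ as above and any optimal plans of the discretized problems,
\[
\sup_t\|\bar\mu^h_t-\mu_t\|_{\BL}=O(h^\alpha),\qquad \sup_t\|\bar\nu^h_t-\nu_t\|_{\BL}=O(h^\alpha).
\]
Unless $\gamma$ is concentrated on the diagonal, $\mu_t\ne\nu_t$ for every $t\in(0,1)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:euclid}, any two optimal plans are within $O(h^\alpha)$ of one discrete plan for every $h$, so they coincide. The rates follow from the same theorem and $\|(P_h)_\#\mu_t-\mu_t\|_{\BL}\le h(R+S)$. From \eqref{eq:flow} and \eqref{eq:geo},
\[
\int|z|^2\dd(\mu_t-\nu_t)(z)=\int m_tk_t(1-k_t)|x-y|^2\dd\gamma ,
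\]
and $m_tk_t(1-k_t)>0$ for $0<t<1$.
\end{proof}

If $\rho$ is absolutely continuous, the WFR geodesic from $\rho$ to $\eta$ is unique \cite[Theorem 5.5]{LMS16}. In that case the discrete flows of \cite{YWZZ} converge to a geodesic only if no mass is transported. In the limit, mass still jumps from $x$ to $y$ instead of travelling between them. Replacing \eqref{eq:flow} by \eqref{eq:geo} recovers the geodesic and requires no further optimization.

\section{Conclusion}\label{sec:conclusion}
The aggregation error of discrete WFR flows obeys two bounds, each optimal in the worst case. For general costs it is at most of order $n^2\eps$ below the threshold $n\eps=\beta$, and it can be of order one at the threshold. For Euclidean costs it is at most of order $\kappa(h)$, whatever the number of states. The second bound identifies the continuum limit and gives a first-order approximation of WFR geodesics between bounded densities.

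All results keep the restriction $C<\pi^2\delta^2$ of \cite{YWZZ}, and the constants $K$ deteriorate as $\theta_*\to\pi/2$. Estimates that are uniform across this cutoff are not addressed here.

\appendix
\section{Proofs}

\subsection{Lower bounds in Theorem~\ref{thm:sharp}}\label{app:sharp}
Fix $f(\theta_*/\sqrt2)<b_0<b_1<b_2<c_*$. Since $\chi(b_0)<\chi(b_1)$, we can fix $t\in(0,1)$ with
\[
\Psi(\tau+b_0/2,b_0)\ne\Psi(\tau+b_1/2,b_1).
\]
If $\beta_0$ is small, we can round $b_0,b_1,b_2$ to multiples of $\beta$ and keep all these relations with margins at least $1/K$. Put $b^k=b_0$ for even $k$ and $b^k=b_1$ for odd $k$. With $\psi_k=\Psi(\tau+b^k/2,b^k)$, we have $|\psi_k-\psi_{k+1}|\ge1/K$.

Let $m=n/2$. Both spaces consist of the states $x_1,\dots,x_m,y_1,\dots,y_m$, and $P$ is the identity. The measure $\rho$ lives on the $x_k$, and $\eta$ lives on the $y_k$. We specify $u$ and $v$ only on these supports, and give them large negative values elsewhere. The costs $c,\bar c$ are symmetric and vanish on the diagonal. Off the diagonal they equal $b_2$, except on certain \emph{links}. Each state lies in at most two links, and every link has cost between $f(\theta_*/\sqrt2)$ and $b_2$. All values of $\bar c$ will lie in $\beta\mathbb Z$, so the cycle gap is at least $\beta$.

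Such costs are Euclidean. Indeed, let $C_2$ be the value of $C$ that corresponds to $b_2$. Then $C=C_2(\one\one^T-I)-Y$, where $Y$ is symmetric and has at most two nonzero entries in each row, all in $[0,C_2/2]$. So $\|Y\|\le C_2$, and $C$ is negative semidefinite on $\one^\perp$. By Schoenberg's criterion \cite{Sch}, a symmetric matrix with zero diagonal and this property is a squared Euclidean distance matrix.

\medskip\noindent\emph{The bound $\min\{1,n^2\eps\}$.}
Since $W$ is nondecreasing in $\eps$, we may assume that $m^2\eps$ is below a small constant. The links are $(x_k,y_k)$ for $k\le m$ and $(x_{k+1},y_k)$ for $k<m$. Both have coarse cost $b^k$. Let $\bar\gamma$ give mass one to each link, and put
\[
\bar u=0,\qquad\bar v(y_k)=b^k,\qquad\rho=\bar r,\qquad\eta=e^{\bar v}\bar s .
\]
Then \eqref{eq:kkt} holds and $\sqrt{RS}\le Km$. The tight pairs form a path, so the marginals determine the plan, and $\bar\gamma$ is the only optimal plan.

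For the fine problem, raise the cost of each link $(x_{k+1},y_k)$ by $\eps$. Let
\[
w_k=\eps\Bigl(k-\frac{m+1}2\Bigr),\qquad u(x_k)=w_k,\qquad v(y_k)=b^k-w_k .
\]
All links are tight, and $(u,v)$ is feasible because $b_1+m\eps<b_2$. The marginals required by \eqref{eq:kkt} are $r_k=e^{-w_k}\bar r_k$ and $s_k=e^{w_k}\bar s_k$. They satisfy $s_{m+1-k}=r_k$. Hence the numbers
\[
d_k=\sum_{l\le k}\bigl[(s_l-\bar s_l)-(r_l-\bar r_l)\bigr]
\]
satisfy $d_0=d_m=0$. Define
\[
\gamma(x_{k+1},y_k)=1+d_k,\qquad\gamma(x_k,y_k)=1+(r_k-\bar r_k)-d_{k-1}.
\]
This matrix has marginals $r$ and $s$. It is positive on the links, since $|r_k-\bar r_k|\le Km\eps$ and $|d_k|\le Km^2\eps$. So it is optimal.

For $l\le m/2$ we have $w_l<0$, and the $l$th summand of $d_k$ is at most $-|w_l|$. Thus $|d_k|\ge m^2\eps/K$ for $m/4\le k\le m/2$. By \eqref{eq:rep} and the Lipschitz bound on $\Psi$,
\[
(\mu_t-\bar\mu_t)(x_{k+1})=t(1-t)\bigl[d_k(\psi_k-\psi_{k+1})+O(m\eps)\bigr].
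\]
For $m$ larger than a constant, summing absolute values over these $k$ gives $\|\mu_t-\bar\mu_t\|_1\ge m^3\eps/K$. Therefore $\cE_0\ge n^2\eps/K$.

\medskip\noindent\emph{The threshold.}
It suffices to take $\eps=\beta/n$. Keep the coarse links above, and add the link $(x_1,y_m)$ with cost $b^m+\beta$. Put
\[
\bar u(x_k)=-\frac{k\beta}m,\qquad\bar v(y_k)=b^k+\frac{k\beta}m,\qquad\rho(x_k)=e^{\bar u(x_k)},\qquad\eta(y_k)=e^{\bar v(y_k)} .
\]
The links $(x_k,y_k)$ are tight. The links $(x_{k+1},y_k)$, with indices modulo $m$, have slack $\beta/m=2\eps$. All other source--target pairs have slack at least $1/K$. So the only coarse optimal plan gives mass one to each $(x_k,y_k)$.

For the fine problem, raise the cost of the links $(x_k,y_k)$ by $\eps$ and lower that of the other links by $\eps$. The pair $(\bar u+\eps/2,\bar v+\eps/2)$ is feasible, and every link is tight for it. Hence the plan with mass $e^{-\eps/2}$ on each $(x_{k+1},y_k)$ is optimal. Its flow satisfies
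\[
(\mu_t-\bar\mu_t)(x_{k+1})=t(1-t)\bigl[\psi_k-\psi_{k+1}+O(\beta)\bigr],\qquad1\le k<m .
\]
Since $\sqrt{RS}\le Km$, we get $\cE_0\ge1/K$ when $\beta_0$ is small. \qed

\medskip
In the last fine problem, the plan with mass $e^{-\eps/2}$ on each $(x_k,y_k)$ is optimal as well. Optimal WFR flows therefore need not be unique, even for Euclidean costs.

\subsection{Proof of Lemma~\ref{lem:convex}}\label{app:convex}
After subtracting an affine function, we may assume $\varphi\ge0=\varphi(x)$. The mean $A(\varrho)$ of $\varphi$ over the sphere $\partial B_\varrho(x)$ is convex and nondecreasing in $\varrho$. For a smooth convex function, the divergence theorem gives
\[
A(\varrho)-A(0)\le\varrho A'(\varrho)\le K\varrho^{2-d}\Delta\varphi(B_\varrho(x)).
\]
The inequality between the outer terms extends to $\varphi$ by mollification, because the ball is closed. For $z\in B_{2H}(x)$, the value $\varphi(z)$ is at most the mean of $\varphi$ over $B_H(z)$, and hence at most $3^dA(3H)$. If $q\ne0$ is a subgradient at $z\in B_H(x)$, then
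\[
H|q|\le\varphi(z+Hq/|q|)\le3^dA(3H)\le KH^{2-d}\Delta\varphi(B_{3H}(x)).
\]
This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:sharp2}}\label{app:sharp2}
Center $\Omega$ at the origin and let $a=\theta_*/100$. Let $Z$ be the set of points of $10h\mathbb Z^{d-1}$ with norm at most $a$, so that $\#Z\asymp h^{1-d}$. For $z\in Z$, put $z'=z+he_1$ and
\[
x_z^+=(z,\tfrac h4),\quad y_z^+=(z,\tfrac h4+2a),\qquad x_z^-=(z',-\tfrac h4),\quad y_z^-=(z',-\tfrac h4-a).
\]
Define $\bar x_z^\pm,\bar y_z^\pm$ by the same formulas with $z$ and $z'$ interchanged. Let $T=h\mathbb Z^d\cap B_a(10ae_d)$. The space $\cX$ consists of $T$ and the unbarred points, and $\bar\cX$ consists of $T$ and the barred points. The nearest-point map fixes $T$, moves points by at most $h$, and satisfies
\[
P(x_z^\pm)=\bar x_z^\mp,\qquad P(y_z^\pm)=\bar y_z^\pm .
\]

Let $\gamma$ give mass $\kappa_0/\#Z$ to each of the pairs $(x_z^+,y_z^+)$ and $(x_z^-,y_z^-)$, and mass $1/\#T$ to each pair $(x,x)$ with $x\in T$. Put $u=0$ on the sources. Put $v=0$ on $T$, $v(y_z^+)=f(2a)$ and $v(y_z^-)=f(a)$. Let $\rho=r$ and $\eta=e^vs$. Then $R,S\asymp1$ and $\kappa(h)\le K(\kappa_0+h)\le K\kappa_0$.

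Every target is paired with its unique nearest source. So $(u,v)$ is feasible on $\supp\rho\times\supp\eta$ and tight exactly on $\supp\gamma$. By \eqref{eq:kkt}, $\gamma$ is the only optimal plan. All the sources $x_z^\pm$ have equal mass, so the coarse problem has the same description in terms of the barred points.

Since $P$ exchanges the two kinds of sources, \eqref{eq:rep} gives
\[
(P_\#\mu_t-\bar\mu_t)(\bar x_z^-)=t(1-t)\frac{\kappa_0}{\#Z}\Bigl[\Psi\bigl(\tau+\tfrac12f(2a),f(2a)\bigr)-\Psi\bigl(\tau+\tfrac12f(a),f(a)\bigr)\Bigr].
\]
The bracket does not depend on $h$, and it tends to $\chi(f(2a))-\chi(f(a))>0$ as $t\to1$. Fix $t<1$ at which it is positive and sum over $z\in Z$. This gives $\cE_0\ge\kappa_0/K$. \qed

\end{document}
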